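# The Memory–Regret Tradeoff of Online Forest Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov forest over $n$ discrete variables is described by $O(n)$ numbers, yet the standard algorithms for learning one keep statistics on all $\binom n2$ pairs of variables. We determine what it costs to do without this table. For online density estimation on arbitrary sequences of $T\ge n^4$ outcomes, the minimax regret of learners with $S\ge n\,\mathrm{polylog}(nT)$ bits of memory is $\tilde\Theta(n+n^3/S)$. Quasi-linear memory therefore suffices for a regret that is polylogarithmic in $T$, whereas $n/2$ bits force a regret that is linear in $T$. The optimal forecaster takes exponential time to evaluate. We also give a learner whose memory and amortized time per round are both $\tilde O(n)$, and whose regret is $\tilde O(\min\{n^2\sqrt T,\,n^4\})$.

## 1 INTRODUCTION

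Graphical models are useful because they are small. Their learning algorithms need not be. The method of Chow and Liu (1968) returns a tree with $n-1$ edges, but it selects this tree from a table of all pairwise marginals. With a million variables, the model fits in any computer, while the table has about $5\cdot10^{11}$ entries.

This gap matters most in *online density estimation*, where the outcomes arrive in a stream and obey no statistical assumption. On each round, the learner announces a distribution and pays the log-loss of the next outcome. Its *regret* is its total loss minus that of the best model in hindsight.

Koriche (2016) studied this game for Markov forests, with streaming applications in mind. His algorithm has regret $\tilde O(n^2\sqrt T)$, and it stores and updates the whole table on every round. Bayesian averaging over all trees (Meila and Jaakkola, 2006) lowers the regret to $O(n\ln nT)$, but it needs the same table.

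For independent samples, one can save memory by examining the pairs a few at a time. For an arbitrary sequence this reasoning fails, because a pair may be informative only while the learner is looking elsewhere. To our knowledge, no learner with subquadratic memory was known to achieve regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$.

**Our Results.** Throughout, the alphabet size is fixed, and $\tilde O,\tilde\Theta$ hide powers of $\ln nT$. We prove that, for $T\ge n^4$, the minimax regret with $S$ bits of memory is as follows.

| Memory | Minimax regret |
|---|---|
| $S\le n/2$ | $\Theta(nT)$ |
| $n\,\mathrm{polylog}(nT)\le S\le n^2$ | $\tilde\Theta(n^3/S)$ |
| $S\ge n^2+n\,\mathrm{polylog}(nT)$ | $\tilde\Theta(n)$ |

The lower bounds already hold for independent samples from a Markov forest. Hence adversarial data cost only logarithmic factors, and we also obtain the memory–sample tradeoff of the Chow–Liu problem.

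The optimal learner updates its memory in polynomial time, but its prediction is a mixture of exponentially many trees. We give two faster learners that keep the regret polylogarithmic in $T$. The first runs in polynomial time and loses a factor of $n$. The second uses $\tilde O(n)$ memory and amortized time per round, which is about the cost of reading one outcome. Up to logarithmic factors, it matches Koriche's regret bound at every horizon and improves on it for $T\gg n^4$, while saving a factor of $n$ in both time and memory. Unlike his algorithm, our learners predict with mixtures of trees. The second one mixes only $O(\ln T)$ of them.

All three learners monitor a small, changing *pool* of edges. They give every other edge a *price*, which is a gain that the pool can secure in that edge's place. The prices of all pairs fit in one weighted spanning tree. Randomized tournaments then search for edges that outperform their prices. If they seldom find one, the prices are nearly accurate on the best tree. If they often do, the learner profits from the discoveries, and this profit pays for the inaccuracy.

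**Paper Structure.** Section 2 introduces prices, and Section 3 defines the learning problem and the scores of edges. Section 4 presents the algorithm that maintains the pool. Section 5 proves the upper and lower bounds. Section 6 discusses related work and open problems.

## 2 FOREST PRICES

Let $E$ be the set of the $d=\binom n2$ pairs over $[n]$, and let $r=n-1$. For $X\subseteq E$, let $\operatorname{span}X$ be the set of pairs joined by a path in $X$, and let $\operatorname{rk}X$ be the size of a largest forest in $X$.

A *weighting* is a map $u:E\to\mathbb R\cup\{-\infty\}$ whose finite edges connect $[n]$. We write $u(X)=\sum_{e\in X}u(e)$, and $u\vee v$ for the pointwise maximum. The map $u|_X$ equals $u$ on $X$ and $-\infty$ elsewhere. A *completion* of a forest $F$ is a set $X$, disjoint from $F$, such that $F\cup X$ is a spanning tree. Let $\rho_F(u)$ be the largest weight of a completion of $F$, and let $\rho=\rho_\emptyset$.

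The *closure* of $u$ is
$$(\operatorname{cl}u)(e)=\max\big\{y:\ e\in\operatorname{span}\{u\ge y\}\big\}.$$
Thus $\{\operatorname{cl}u\ge y\}=\operatorname{span}\{u\ge y\}$. It follows that closure is monotone, that $\operatorname{cl}u\ge u$, and that $\operatorname{cl}(\operatorname{cl}u\vee v)=\operatorname{cl}(u\vee v)$.

A *price* is a weighting equal to its closure. The value of $\operatorname{cl}u$ at $(i,j)$ is the smallest weight on the path from $i$ to $j$ in a maximum spanning tree of $u$. A price can therefore be stored in $O(n)$ words.

**Lemma 1.** Let $u$ and $u'$ be weightings.

1. For every forest $F$, $\rho_F(\operatorname{cl}u)=\rho_F(u)$.
2. If $u$ is a price, then increasing one value $u(e)$ by $\delta\ge0$ increases $\rho(u)$ by $\delta$.
3. If $u'\le u$, then $\rho(u'\vee v)-\rho(u')\ge\rho(u\vee v)-\rho(u)$ for every $v:E\to\mathbb R\cup\{-\infty\}$.

*Proof.* The greedy completion of $F$ has exactly $\operatorname{rk}(F\cup\{u\ge y\})-|F|$ edges of weight at least $y$. So, for any two weightings,
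$$\rho_F(u_1)-\rho_F(u_2)=\int_{\mathbb R}\big[\operatorname{rk}(F\cup\{u_1\ge y\})-\operatorname{rk}(F\cup\{u_2\ge y\})\big]\,dy .$$
In the first claim, the integrand vanishes. In the second, it is the indicator of $(u(e),u(e)+\delta]$, because each set $\{u\ge y\}$ equals its span. The third claim follows from the submodularity of rank, applied at each $y$. □

## 3 MARKOV FORESTS

Outcomes lie in $[m]^n$, where $m\ge2$ is a constant. Let $B$ be a forest with node tables $\theta_i$ and edge tables $\theta_{ij}$, such that $\theta_{ij}$ has marginals $\theta_i$ and $\theta_j$. The associated Markov forest is
$$\mathbb P_{B,\theta}(x)=\prod_{i}\theta_i(x_i)\prod_{(i,j)\in B}\frac{\theta_{ij}(x_i,x_j)}{\theta_i(x_i)\theta_j(x_j)},\tag{1}$$
with value $0$ if some $\theta_i(x_i)$ vanishes. Every Markov forest can be written with $B$ a spanning tree.

A *learner with $S$ bits* carries a state in $\{0,1\}^S$ from one round to the next. Its prediction $Q^t$ is any distribution on $[m]^n$ determined by $t$, the state and random coins. Its next state may also depend on $x^t$. For an interval $J$ of rounds, let $\mathcal L_J(B)=\max_\theta\sum_{t\in J}\ln\mathbb P_{B,\theta}(x^t)$. The regret is
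$$\max_B\mathcal L_{[T]}(B)-\mathbb E\sum_{t=1}^T\ln Q^t(x^t).$$
As in Koriche (2016), the sequence is fixed in advance and the expectation is over the coins. The horizon $T$ is known. We write $R_T(S)$ for the minimax regret of learners with $S$ bits. Running times count arithmetic operations, including $\exp$, $\ln$ and $\ln\Gamma$.

A learner that starts monitoring an edge late has missed its earlier counts. It must still produce an edge table with the right marginals. We handle this by treating the missing counts as a parameter.

Let $N_i^t(u)$ be the number of rounds up to $t$ in which $x_i=u$. Fix $J=(t_0,t_1]$ and $e=(i,j)$. A table $C\in\mathbb N^{m\times m}$ is *admissible* for $e$ on $J$ if its row sums are $N_i^{t_0}$ and its column sums are $N_j^{t_0}$. Let $K^t(u,v)$ count the rounds of $(t_0,t]$ in which $(x_i,x_j)=(u,v)$. For $t\in J$, put
$$\theta_i^t(u)=\frac{N_i^{t-1}(u)+m}{t-1+m^2},\qquad\theta_{ij}^t(u,v)=\frac{C(u,v)+K^{t-1}(u,v)+1}{t-1+m^2}.\tag{2}$$
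These tables have consistent marginals for every admissible $C$. Define
$$\psi_J=\sum_{t\in J}\sum_i\ln\theta_i^t(x_i^t),\qquad g_J(e,C)=\sum_{t\in J}\ln\frac{\theta_{ij}^t(x_i^t,x_j^t)}{\theta_i^t(x_i^t)\theta_j^t(x_j^t)},\qquad G_J(e)=\max_Cg_J(e,C).$$
Each term of $g_J(e,C)$ has absolute value at most $\lambda=\ln(T+m^2)$.

A table $C$ is *carried* to a subinterval that starts after round $t$ by replacing it with $C+K^t$. The carried table is admissible there, and it gives the same parameters (2). Consequently, if $J$ is split into two intervals $J'$ and $J''$, then
$$G_J\le G_{J'}+G_{J''}.\tag{3}$$

## 4 STREAMING MARKOV FORESTS

The algorithm has three positive integer parameters: a block length $\tau$, a penalty $c$ and a sample size $s$. All three are at most polynomial in $nT$.

Until Section 5.4, assume that $T=\tau2^L$ with $L\ge1$. From now on, an *interval* is obtained from $[T]$ by repeated halving. An interval of *level* $\ell\in\{0,\dots,L\}$ has $\tau2^\ell$ rounds, and those of level $0$ are called *blocks*. The halves of $J$ are $J'$ and $J''$.

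Define the *score* $w_J(e)=\lfloor G_J(e)\rfloor-c$, and let $b=c+1+\lceil\tau\lambda\rceil$. By (3),
$$w_J\le w_{J'}+w_{J''}+b,\qquad\text{and}\qquad|w_J|\le b\ \text{ if }J\text{ is a block}.\tag{4}$$
The scores depend only on the outcome sequence.

The basic component is a *tournament*. It runs for a number of steps that is a power of two, at most $2^{L-1}$. At step $j$ it holds a few edges, and then learns which of them belong to a *target set* $Y_j\subseteq E$. It follows these rules.

- At each step, it draws $s$ independent uniform edges. It holds them together with the edges of its undefeated champions.
- If some edge drawn at step $j$ lies in $Y_j$, the first such edge $e$ makes $(e,j)$ the *champion* of $\{j\}$.
- The *tally* of $(e,j)$ at step $j'\ge j$ is the number of steps $i\in[j,j']$ with $e\in Y_i$.
- At the end of a dyadic range $I$ of steps, the champions of its two halves meet. The one with the larger tally becomes the champion of $I$, and the other is discarded. Ties go to the older one, and an absent champion has tally $0$.

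A tournament holds at most $s+L$ edges at a time.

**Algorithm 1: Streaming Forest Pools**

*Initialization.* Fix a spanning tree $B_0$ and let $k=10L^3r$. Create an independent tournament for each *stage* $a\in[L+1]$, level $\ell\in[L]$ and index $i\in[k]$. Its steps are the intervals of level $\ell$.

*When an interval $J$ opens* (longer intervals first):

1. If $J$ has level $\ell\ge1$, let $H_J^{a,i}$ be the set held by tournament $(a,\ell,i)$.
2. For $0\le a\le L+1$, let $P_J^a$ be the union of $B_0$ and all sets $H_I^{a',i}$ with $I\supseteq J$ and $a'\le a$.
3. Start recording the pair counts on $J$ of the edges in the *pool* $P_J=P_J^{L+1}$.

*When $J$ closes* (shorter intervals first):

4. For $0\le a\le L+1$, compute the price
$$V_J^a=\operatorname{cl}\big((V_{J'}^a+V_{J''}^a)\vee w_J|_{P_J^a}\big),\tag{5}$$
omitting the first term if $J$ is a block.
5. If $J$ has level $\ell\ge1$, do the following for each stage $a$. Start with $u=V_J^{a-1}$ and $Z_J^a=\emptyset$. For $i=1,\dots,k$:
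   - give tournament $(a,\ell,i)$ the target set $\{e:\ w_J(e)\ge u(e)+4b\}$;
   - if $H_J^{a,i}$ meets this set, take the first edge $e$ of the intersection, add it to $Z_J^a$, and replace $u$ with $\operatorname{cl}(u\vee w_J|_{\{e\}})$.

The target sets are never listed, since only the held edges are tested. Let $\Gamma_J^{a,\ell}$ be the sum of $|Z_I^a|$ over the intervals $I\subseteq J$ of level $\ell$. The algorithm stores the current node counts and the states of the tournaments. For each open interval, it stores the pools, the pair counts and the initial node counts. For each closed half of an open interval, it stores the prices and the numbers $\Gamma$.

**Theorem 1.** Algorithm 1 uses $O(ns\ln^8nT)$ bits. It takes $\tilde O(ns)$ time per round, plus $\tilde O(n^2s)$ time per interval.

*Proof.* There are $O(L^5n)$ tournaments, so a pool has $O(L^5n(s+L))$ edges. At most $L+1$ intervals are open, and $O(L^2)$ prices are stored. Every stored number is an integer of $O(\ln nT)$ bits. This gives the memory bound and the cost of updating the counts.

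Write $K$ for the pair counts of $e$ on $J$. Up to terms that depend only on the node counts,
$$g_J(e,C)=\sum_{u,v}\ln\frac{(C(u,v)+K(u,v))!}{C(u,v)!}.$$
This function of $C$ is separable and concave. Its maximization is therefore a convex cost flow problem on $2m$ vertices, which capacity scaling solves in $\tilde O(1)$ time (Ahuja et al., 1993, Chapter 14).

The values of a stored price on all pairs at a given vertex are found by one tree traversal. So Prim's algorithm computes (5) in $O(n^2+|P_J|)$ time and $O(n+|P_J|)$ words. In Line 5, each test and each update of $u$ takes $O(n)$ time, and there are $\tilde O(ns)$ of them. □

## 5 REGRET ANALYSIS

Let $B^*$ be a spanning tree that maximizes $\mathcal L_{[T]}$. We define a quantity $\Phi^*$ from the state of Algorithm 1, and compare, in this order,
$$\mathcal L_{[T]}(B^*),\qquad\psi_{[T]}+G_{[T]}(B^*),\qquad\psi_{[T]}+\Phi^*,\qquad\sum_t\ln Q^t(x^t).$$

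### 5.1 PARAMETRIC REGRET

**Lemma 2.** For every spanning tree $B$ and interval $J$, we have $\psi_J+G_J(B)\le\mathcal L_J(B)$. If $J$ starts at round $1$, then also $\psi_J+G_J(B)\ge\mathcal L_J(B)-O(n\lambda)$.

*Proof.* Root $B$ and fix an admissible table for each of its edges. Expression (1) is the root's marginal times the conditional probability of each child given its parent. By (2), the conditional law of a child whose parent has value $u$ is the Bayesian predictive rule for a Dirichlet prior with parameters $C(u,\cdot)+1$. The root's marginal is also a Dirichlet predictive rule. The product of (1) over $J$ is thus an average of likelihoods of fixed models on $B$. This proves the first claim.

If $J$ starts at round $1$, then $C=0$. There are at most $mn$ Dirichlet rules, each with all parameters equal to $1$ or all equal to $m$. Such a rule gives a sequence with counts $k_1,\dots,k_m$ probability at least $(T+m^2)^{-m^2}\prod_vk_v!/(\sum_vk_v)!$. No fixed distribution gives it more than $\prod_vk_v!/(\sum_vk_v)!$. This proves the second claim. □

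### 5.2 STRUCTURAL REGRET

A tournament *succeeds* at step $j$ if it holds an edge of $Y_j$. The next lemma says that it succeeds often whenever a few edges are often targets.

**Lemma 3.** Suppose that the target sets are fixed in advance, and let $\gamma$ be the number of successes. Then, for every $B\subseteq E$,
$$\sum_j|B\cap Y_j|\le2L^2|B|\,\mathbb E\gamma+4d/s .$$

*Proof.* Let $\gamma(I)$ count the successes in a dyadic range $I$. Call a pair $(e,j)$ with $e\in Y_j$ *weak* if, for some dyadic $I\ni j$, its tally at the end of $I$ is at most $2L\,\mathbb E\gamma(I)$. Call it *strong* otherwise. This classification is deterministic.

For fixed $e$ and $I$, the pairs $(e,j)$ with $j\in I$ and $e\in Y_j$ have distinct positive tallies at the end of $I$. Each step lies in at most $L$ dyadic ranges. So each edge belongs to at most $\sum_I2L\,\mathbb E\gamma(I)\le2L^2\,\mathbb E\gamma$ weak pairs.

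Now let $(e,j)$ be strong. Taking $I=\{j\}$ shows that, with probability at least $1/2$, no edge drawn at step $j$ lies in $Y_j$. Each of the $s$ draws therefore has probability at least $1/(2d)$ of being equal to $e$ and of being the first to hit $Y_j$. So $(e,j)$ is the champion of $\{j\}$ with probability at least $s/(2d)$.

For a larger range $I\ni j$, consider the champion of the half that does not contain $j$. This rival is held from its birth until the end of $I$, so its tally is at most $\gamma(I)$. By Markov's inequality, it reaches the tally of $(e,j)$ with probability at most $1/(2L)$. The rivals are determined by the draws at steps other than $j$. By independence and a union bound, $(e,j)$ is the final champion with probability at least $s/(4d)$.

There is at most one final champion, so there are at most $4d/s$ strong pairs. □

We next turn prices and successes into log-likelihood. For $\kappa=(a,\ell)\in[L+1]\times[L]$ and a forest $F$, define
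$$\Phi_J^\kappa(F)=\rho_F(V_J^{a-1})+2b\,\Gamma_J^{a,\ell},\qquad\Phi^*=\max_\kappa\Phi_{[T]}^\kappa(\emptyset).$$

Let $F$ be a forest whose edges carry admissible tables on $J$. A *move* on $J$ from $F$ drops a set $D\subseteq F$, and adds a set $A\subseteq P_J$ that is disjoint from $F\setminus D$, with an admissible table for each added edge. The result $F^+=(F\setminus D)\cup A$ must be a forest, and a spanning tree if $J$ is a block.

The *size* of the move is $|A|+|D|$. Its *gain* is the sum of $g_J$ over the added edges minus the sum over the dropped edges, each with its own table. The move is *$\kappa$-legal* if the level of $J$ is at most $\ell$, or if $A\subseteq P_J^{a-1}$.

A *plan* makes one move, possibly empty, on every interval. The move on $[T]$ starts from the empty forest. Both halves of $J$ start from the result of the move on $J$, with carried tables. A plan specifies a Markov tree for every round. By (1), the total log-likelihood of these trees is $\psi_{[T]}$ plus the total gain of the moves.

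**Lemma 4.** Fix $\kappa=(a,\ell)$, an interval $J$ and a forest $F$ with tables. If $J$ has level $\ell$, assume that $F\subseteq P_J^{a-1}$. Then some $\kappa$-legal move satisfies
$$\Phi_J^\kappa(F)\le\mathrm{gain}-c\cdot\mathrm{size}+\Phi_{J'}^\kappa(F^+)+\Phi_{J''}^\kappa(F^+),\tag{6}$$
where the last two terms are omitted for a block. Consequently, some plan satisfies $\text{total gain}-c\cdot\text{total size}\ge\Phi^*$.

*Proof.* Write $V=V^{a-1}$, and let $F_1$ be any forest. By Lemma 1(1), $\rho_{F_1}(V_J)$ is the weight of some completion $X$ under the weighting inside the closure in (5). Let $A_1\subseteq P_J^{a-1}$ consist of the edges of $X$ at which the second term of (5) attains the maximum. Since $X\setminus A_1$ completes $F_1\cup A_1$,
$$\rho_{F_1}(V_J)\le w_J(A_1)+\rho_{F_1\cup A_1}(V_{J'})+\rho_{F_1\cup A_1}(V_{J''}).\tag{7}$$
For a block, $A_1=X$ and the last two terms are absent.

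We give every added edge a table that attains $G_J(e)$, so it contributes at least $w_J(e)+c$ to the gain. If the level of $J$ is not $\ell$, then $\Gamma_J^{a,\ell}$ is the sum of its values on the halves, and is zero for a block. In that case, (7) with $F_1=F$ proves (6).

Suppose that $J$ has level $\ell$, and put $Z=Z_J^a$. Line 5 never selects an edge twice, and by Lemma 1(1,2), each selection increases $\rho(u)$ by at least $4b$. Hence
$$\rho(V_J\vee w_J|_Z)\ge\rho(V_J)+4b|Z| .$$
Let $B$ be the union of $F$ and a best completion for $V_J$. Apply Lemma 1(3) with $u=V_J$, $u'=V_J|_B$ and $v=w_J|_Z$. Since $w_J>V_J$ on $Z$, we obtain a spanning tree $B_1\subseteq B\cup Z$ with
$$w_J(B_1\cap Z)+V_J(B_1\setminus Z)\ge V_J(F)+\rho_F(V_J)+4b|Z| .$$
The assumption on $F$ gives $V_J\ge w_J$ on $F$, so $F\cap Z=\emptyset$. Put $D=F\setminus B_1$ and $F_1=B_1\cap(F\cup Z)$. Then $|D|\le|B\setminus B_1|=|B_1\setminus B|\le|Z|$. Subtract $V_J(F\cap B_1)$ from both sides, and note that $B_1\setminus F_1$ completes $F_1$. This gives
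$$w_J(B_1\cap Z)+\rho_{F_1}(V_J)\ge\Phi_J^\kappa(F)+\sum_{e\in D}\big(w_J(e)+2b\big).$$
We have $w_J(e)+2b\ge G_J(e)+c$, and dropping $e$ lowers the gain by at most $G_J(e)$. Combined with (7), this proves (6) for the move that drops $D$ and adds $(B_1\cap Z)\cup A_1$.

To obtain the plan, apply (6) from $[T]$ downwards with the best $\kappa$. Legality guarantees the assumption at level $\ell$, because $P_I^{a-1}\subseteq P_J^{a-1}$ whenever $I\supseteq J$. □

**Lemma 5.** $\mathbb E\,\Phi^*\ge G_{[T]}(B^*)-7br-20bLd/s$.

*Proof.* For $0\le a\le L$, let $\xi_a=\Phi^*-V_{[T]}^a(B^*)$. The definition of $\Phi^*$ gives
$$\xi_a\ge2b\,\Gamma_{[T]}^{a+1,\ell}\ge0\qquad\text{for all }\ell\in[L].\tag{8}$$
No plan gains more than $r\lambda T\le rb2^L$, so $\Phi^*\le rb2^L$ by Lemma 4. Prices are at least $-b$ on blocks, because each pool contains $B_0$. By (5), $V_{[T]}^0\ge-b2^L$. Hence $\xi_0\le2rb2^L$.

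Fix a stage $a\in[L]$, and let $\delta_J(e)=w_J(e)-V_J^a(e)$. Call $J$ *heavy* for $e$ if $\delta_J(e)\ge4b$. By (4) and (5), no block is heavy, and $\delta_J\le\delta_{J'}+\delta_{J''}+b$. Induction on the level then gives
$$\delta_J(e)\le4b+5b\cdot\#\{I\subseteq J:\ I\text{ is heavy for }e\}.\tag{9}$$

By monotonicity of (5), $V_J^{a-1}\le V_J^a$. Moreover, $V_J^a$ is a price that dominates $w_J$ on $P_J^a$. So the variable $u$ in Line 5 never exceeds $V_J^a$. If $J$ is heavy for $e$, then $e$ is therefore a target on $J$ for all $k$ tournaments of that stage and level.

The target sets of tournament $(a,\ell,i)$ depend only on earlier stages and on the tournaments $(a,\ell,i')$ with $i'<i$. We may condition on these and apply Lemma 3. Averaging over $i$, the expected number of heavy pairs $(e,J)$, with $e\in B^*$ and $J$ of level $\ell$, is at most
$$\frac{2L^2r}{k}\,\mathbb E\,\Gamma_{[T]}^{a,\ell}+\frac{4d}s\le\frac{\mathbb E\,\xi_{a-1}}{10Lb}+\frac{4d}s,$$
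where we used (8).

Let $\Delta=w_{[T]}(B^*)-\Phi^*$, so that $\delta_{[T]}(B^*)=\Delta+\xi_a$. Summing (9) over $B^*$ for $J=[T]$, and using the last bound on each of the $L$ levels, we get
$$\mathbb E\Delta-4br-20bLd/s\le\tfrac12\,\mathbb E\,\xi_{a-1}-\mathbb E\,\xi_a .$$
Multiply by $2^{a-L}$ and sum over $a\in[L]$. The right side telescopes to $2^{-L}\,\mathbb E\,\xi_0-\mathbb E\,\xi_L\le2br$. The multipliers sum to at least $1$, so $\mathbb E\Delta\le6br+20bLd/s$. Finally, $G_{[T]}(B^*)\le w_{[T]}(B^*)+br$. □

### 5.3 FORECASTING REGRET

The plan in Lemma 4 is known only in hindsight, and the posterior over all plans is too large to store. However, (6) lets us replace the contribution of a closed interval with a lower bound that is stored.

**Lemma 6.** Let $\tau=1$ and $c=\lceil\ln(2dT(T+1)^{m^2})\rceil$. There are predictions $Q^t$, determined by the memory of Algorithm 1, such that
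$$\sum_t\ln Q^t(x^t)\ge\psi_{[T]}+\Phi^*-2-\ln(L^2+L).$$

*Proof.* At any moment, the open intervals form a chain. A *hypothesis* consists of a pair $\kappa$ and one $\kappa$-legal move on each open interval, composed as in a plan. Its log-weight is the sum, over the open intervals $J$, of
$$(\text{gain of the move on }J\text{ so far})-c\cdot\mathrm{size}+\sum_{I\text{ a closed half of }J}\Phi_I^\kappa(F^+).$$
These quantities are functions of the stored counts, prices and numbers $\Gamma$. Before round $t$, each hypothesis specifies a Markov tree. Let $Q^t$ be the weighted average of these trees. Hypotheses exist because every pool contains $B_0$.

Let $W$ be the total weight. It equals $L^2+L$ before $[T]$ opens, and it is at least $e^{\Phi^*}$ after $[T]$ closes. It changes in three ways.

*An outcome arrives.* By (1), $W$ is multiplied by $Q^t(x^t)/\prod_i\theta_i^t(x_i^t)$.

*An interval opens.* Each hypothesis is replaced with its extensions. An edge has at most $(T+1)^{m^2}$ admissible tables, so $W$ is multiplied by at most
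$$(1+e^{-c})^d\big(1+e^{-c}(T+1)^{m^2}\big)^d\le e^{1/T}.$$

*An interval $J$ closes.* The hypotheses that differ only in their move on $J$ are merged. By (6), the weight of the merged hypothesis is at most the weight of one of them. So $W$ does not increase.

Fewer than $2T$ intervals open, and the claim follows. □

With a larger penalty, we can afford to restart the whole model at every move. This leads to efficient forecasters. A *local forecaster* runs on a single interval $J$, with its own random coins.

**Lemma 7.** Suppose that, given the pools, the local forecaster of every interval $J$ has expected log-likelihood at least
$$\max_{B\subseteq P_J}\mathcal L_J(B)-R_0-R_1|J| .$$
If $c\ge2L(R_0+\ln(L+1))$, then a mixture of the $L+1$ open local forecasters has expected log-likelihood at least $\psi_{[T]}+\mathbb E\,\Phi^*-R_1T-2$. The mixture uses $\tilde O(1)$ additional bits.

*Proof.* Keep a weight for each open interval, and predict with the weighted average of the local predictions. After each outcome, multiply each weight by the corresponding local likelihood. At a block boundary, collect the weights of the intervals that close, and give a fraction $1/(L+1)$ of the collected amount to each interval that opens. The initial amount is $1$. After each update, round the log-weights down to multiples of $1/T$.

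Neither the boundaries nor the rounding increase the total weight. So $\prod_tQ^t(x^t)$ is at least the final total weight. For any partition $\mathcal J$ of $[T]$ into intervals, that weight is at least $e^{-2}(L+1)^{-|\mathcal J|}$ times the product of the local likelihoods over $\mathcal J$.

Take the plan of Lemma 4, and let $M\ge1$ be its total size. Let $\mathcal J$ consist of the maximal intervals on whose proper subintervals all moves are empty. Only intervals that strictly contain the interval of a nonempty move are split, so $|\mathcal J|\le1+LM\le2LM$. On each $J\in\mathcal J$, the plan uses a single tree $B_J\subseteq P_J$ with admissible tables. By Lemma 2,
$$\sum_{J\in\mathcal J}\mathcal L_J(B_J)\ge\psi_{[T]}+\Phi^*+cM\ge\psi_{[T]}+\Phi^*+|\mathcal J|\big(R_0+\ln(L+1)\big).$$
The partition does not depend on the coins of the local forecasters, so taking expectations concludes the proof. □

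**Lemma 8.** There are local forecasters that use only the counts stored by Algorithm 1 and have the following guarantees.

1. $R_0=\tilde O(n)$ and $R_1=0$, in time $\tilde O(n^3)$ per round.
2. $R_0=\tilde O(n^2)$ and $R_1=0$, in time and space $\tilde O(|P_J|)$.
3. $R_0=\tilde O(n/\eta)$ and $R_1=4\eta\lambda^2r$, for any $0<\eta\le1/(2\lambda)$, in time and space $\tilde O(|P_J|)$.

*Proof.* Use the parameters (2) as if the sequence began with $J$. The log-likelihood of a spanning tree $B$ on round $t$ is then a term common to all trees, plus a sum $g_t(B)$ of $r$ edge terms in $[-\lambda,\lambda]$. By Lemma 2, its total over $J$ is at least $\mathcal L_J(B)-O(n\lambda)$.

Let $\mu_t(B)\propto\exp\big(\eta\sum_{t'<t}g_{t'}(B)\big)$, where $B$ ranges over the spanning trees in $P_J$ and $t'$ over $J$. There are at most $n^n$ such trees, so telescoping gives
$$\sum_{t\in J}\frac1\eta\ln\mathbb E_{\mu_t}e^{\eta g_t}\ge\max_B\sum_{t\in J}g_t(B)-\frac{n\ln n}\eta.\tag{10}$$

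For the first claim, take $\eta=1$ and predict with the $\mu_t$-mixture. By the matrix-tree theorem, $\mathbb E_{\mu_t}e^{g_t}$ is a ratio of two determinants of order $n-1$.

For the other claims, draw $B$ and $B'$ independently from $\mu_t$, and predict with the average of their two Markov trees. Apart from the common term, the log-likelihood is
$$\frac{g_t(B)+g_t(B')}2+\ln\cosh\frac{g_t(B)-g_t(B')}2 .$$
Put $\Lambda=r\lambda\ge1$. From $\tanh z\ge z/(1+z)$ for $z\ge0$, we get $\ln\cosh z\ge z^2/(4\Lambda)$ for $|z|\le\Lambda$. The expectation of the last display is thus at least $\mathbb Eg_t+\operatorname{Var}(g_t)/(8\Lambda)$. For $\eta=1/(8\Lambda)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that this is at least $\eta^{-1}\ln\mathbb Ee^{\eta g_t}$. Together with (10), this gives the second claim.

For the third claim, add $\lambda$ to every edge term, which shifts all trees equally. The edges of a weighted random spanning tree form a determinantal process with a positive semidefinite kernel (Burton and Pemantle, 1993). By Hadamard's inequality, $\Pr[X\subseteq B]\le\prod_{e\in X}\Pr[e\in B]$ for every $X$. Expanding $\prod_{e\in B}\big(1+(e^{\eta g_t(e)}-1)\big)$ therefore yields
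$$\ln\mathbb Ee^{\eta g_t}\le\sum_e\Pr[e\in B]\,\big(e^{\eta g_t(e)}-1\big)\le\eta\,\mathbb Eg_t+4\eta^2\lambda^2r,$$
and (10) applies again.

Finally, a weighted random spanning tree of a connected graph with $N$ edges can be sampled within total variation $\delta$ in time $O(N\log N\log(N/\delta))$ (Anari et al., 2021, Theorem 2). Taking $\delta=1/(\Lambda T)$ adds $O(1)$ to $R_0$. □

### 5.4 LOWER BOUND

**Lemma 9.** Let $p=\lfloor n/2\rfloor\ge12$, $S\ge p$ and $T\ge n^2S$. There is a random Markov forest $\mathbb P_\pi$ with the following property. On independent samples from $\mathbb P_\pi$, every learner with $S$ bits satisfies, on every round $t\le T$,
$$\mathbb E\ln\frac{\mathbb P_\pi(x^t)}{Q^t(x^t)}\ge\frac{2^{-15}p^3}{ST}.$$

*Proof.* Use two symbols, written $\pm1$, and write an outcome as $(y,z)\in\{\pm1\}^p\times\{\pm1\}^p$. If $n$ is odd, the remaining variable is constant. Draw $\pi_1,\dots,\pi_p$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform in $[p]$. With $z_0=0$ and $\alpha=2^{-12}$, put
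$$\mathbb P_\pi(y,z)=4^{-p}\prod_{i=1}^p(1+\varepsilon y_iz_{\pi_i}),\qquad\varepsilon^2=\frac{\alpha p^2}{ST}.$$
This is a Markov forest made of stars. The assumptions give $p\varepsilon\le S\varepsilon\le1/2$.

Fix the learner's coins and a round $t$. Let $\Pi$ list its states after the rounds $S,2S,\dots$ that precede $t$, and after round $t-1$. This list has at most $2T/S$ entries. Each entry is a function of the previous one and of a batch of $S$ fresh outcomes, some of which may be ignored. Let $\mathbb M_\pi$ be the law of $\Pi$ given $\pi$.

*Step 1: one batch.* Fix $\pi$ and the previous entries. Let $\sigma$ be the next entry, let $p_\sigma$ be its probability, and let $W=\sum yz^\top$, summed over the batch.

Let $U$ be a matrix of Frobenius norm $1$ with singular values $\varsigma_j$, and let $\zeta$ be a standard Gaussian vector. For uniform $y$ and $z$, two applications of $\cosh v\le e^{v^2/2}$ give
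$$\mathbb Ee^{y^\top Uz/2}\le\mathbb Ee^{\|Uz\|^2/8}=\mathbb Ee^{\zeta^\top Uz/2}\le\mathbb Ee^{\|U^\top\zeta\|^2/8}=\prod_j(1-\varsigma_j^2/4)^{-1/2}\le e^{1/4}.$$
Under $\mathbb P_\pi$, the batch has density at most $(1+\varepsilon)^{pS}\le e^{S/2}$ with respect to the uniform law. By Jensen's inequality,
$$\tfrac12\,\mathbb E[\langle U,W\rangle\mid\sigma]\le\tfrac34S+\ln(1/p_\sigma).$$
Maximizing over $U$ gives $\|\mathbb E[W\mid\sigma]\|_F\le\frac32S+2\ln(1/p_\sigma)$.

Since $\sigma$ takes at most $2^S$ values, $\Pr[\ln(1/p_\sigma)>S\ln2+v]\le e^{-v}$. The $L^2$ norm of $\ln(1/p_\sigma)$ is thus at most $S\ln2+\sqrt2\le S$, and
$$\mathbb E\,\big\|\mathbb E[W\mid\sigma]\big\|_F^2\le13S^2.\tag{11}$$

*Step 2: adding one edge.* For $\pi_i=0$ and $j\in[p]$, let $\pi^{ij}$ be $\pi$ with $\pi_i$ changed to $j$. The likelihood ratio of a batch under $\pi^{ij}$ and $\pi$ is
$$\prod(1+\varepsilon y_iz_j)=1+\varepsilon W_{ij}+\omega_{ij},$$
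which defines $\omega_{ij}$. Under $\pi$, the $S$ products $y_iz_j$ are independent uniform signs. So $\mathbb E\,\omega_{ij}^2=(1+\varepsilon^2)^S-1-S\varepsilon^2\le S^2\varepsilon^4$.

The likelihood ratio $q$ of $\sigma$ is the conditional expectation of the batch ratio. It has mean $1$, and $q\ge(1-\varepsilon)^S\ge1/2$. Using $-\ln q\le1-q+(q-1)^2$ for $q\ge1/2$, we obtain
$$\mathbb E[-\ln q]\le\mathbb E(q-1)^2\le2\varepsilon^2\,\mathbb E\big(\mathbb E[W_{ij}\mid\sigma]\big)^2+2S^2\varepsilon^4 .$$
By (11) and $p\varepsilon\le1$, these bounds sum over $i$ and $j$ to at most $28\varepsilon^2S^2$. All the expectations are taken under the same $\pi$, so the chain rule gives
$$\sum_{i:\,\pi_i=0}\ \sum_{j=1}^p\mathrm{KL}(\mathbb M_\pi\,\|\,\mathbb M_{\pi^{ij}})\le56\,\varepsilon^2ST=56\,\alpha p^2 .$$
Take $i$ and $j$ uniform, and draw $\pi$ conditioned on $\pi_i=0$. The average divergence is then at most $112\alpha$. By Pinsker's inequality, the average total variation distance between $\mathbb M_\pi$ and $\mathbb M_{\pi^{ij}}$ is at most $\sqrt{56\alpha}\le1/8$.

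*Step 3: prediction.* Let $\pi'$ be an independent draw from the posterior given $\Pi$. Put $h_{ij}(\Pi)=\Pr[\pi_i=j\mid\Pi]$ and $\nu=\#\{i:\pi_i=\pi_i'\ne0\}$. Then
$$\mathbb E\,\nu=\frac1{2p}\sum_{i,j\in[p]}\mathbb E[h_{ij}(\Pi)\mid\pi_i=j]\le\frac1{2p}\sum_{i,j\in[p]}\mathbb E[h_{ij}(\Pi)\mid\pi_i=0]+\frac p{16}\le\frac12+\frac p{16}.$$
The prediction $Q^t$ is a function of $\Pi$. Given $\Pi$, the outcome $x^t$ has law $\bar{\mathbb P}=\mathbb E[\mathbb P_\pi\mid\Pi]$. Writing $\mathbb U$ for the uniform law of $(y,z)$, and taking $z$ uniform in the product below,
$$\mathbb E\ln\frac{Q^t(x^t)}{\mathbb U(x^t)}\le\mathbb E\,\mathrm{KL}(\bar{\mathbb P}\|\mathbb U)\le\mathbb E\,\chi^2(\bar{\mathbb P}\|\mathbb U)=\mathbb E\prod_i(1+\varepsilon^2z_{\pi_i}z_{\pi_i'})-1\le\varepsilon^2\,\mathbb E\,\nu+p^2\varepsilon^4 .$$
The right side is at most $\varepsilon^2(3/4+p/16)\le p\varepsilon^2/8$.

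On the other hand, each nonzero $\pi_i$ contributes at least $\varepsilon^2/2$ to $\mathrm{KL}(\mathbb P_\pi\|\mathbb U)$. The mean of this divergence is thus at least $p\varepsilon^2/4$. The difference is at least $p\varepsilon^2/8=2^{-15}p^3/(ST)$. □

### 5.5 MAIN RESULTS

For a general horizon, split $[T]$ into $O(\ln T)$ segments of lengths $\tau2^L$, and restart the learner on each. Predict uniformly on the fewer than $2\tau$ remaining rounds. This costs one logarithmic factor and an additional $O(n\tau)$.

**Theorem 2.** There is a constant $C$, depending only on $m$, such that for all $S\ge Cn\ln^8nT$,
$$R_T(S)=\tilde O\big(n+n^3/S\big).$$
Conversely, if $n\ge24$ and $T\ge n^4$, then $R_T(S)=\Omega(n+n^3/S)$ for all $S\ge1$. For $S\le n/2$ and every $T$, $R_T(S)=\Theta(nT)$.

*Proof.* Use the forecaster of Lemma 6, with the largest $s\le n$ that Theorem 1 allows. Here $b=O(\ln nT)$. By Lemmas 2, 5 and 6, the regret on a segment is $O(n\ln nT+(n^2/s)\ln^2nT)$. This gives the upper bound.

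For the lower bounds, first repeat a single uniformly random outcome $T$ times. The best forest has loss $0$. The learner's expected loss is at least $n\ln2$ on the first round. Its state carries at most $S$ bits of information, so its expected loss is also at least $(n-S)\ln2$ on every round. This proves the lower bounds for $S\ge n^2$ and for $S\le n/2$. Uniform prediction matches the latter. For $n/2<S<n^2$, sum Lemma 9 over the rounds. □

**Theorem 3.** The following guarantees can be achieved on every sequence.

1. For $Cn\ln^8nT\le S\le n^2$, regret $\tilde O(n^4/S)$, with $S$ bits of state and $\tilde O(n^3)$ time per round.
2. Regret $\tilde O(\min\{n^2\sqrt T,\,n^4\})$, with $\tilde O(n)$ total space and $\tilde O(n)$ amortized time per round. Each prediction is an explicit mixture of $O(\ln T)$ Markov trees.

*Proof.* Take $\tau=n$, so that Algorithm 1 takes $\tilde O(ns)$ amortized time per round. Choose the smallest $c$ allowed by Lemma 7. By Lemmas 2, 5 and 7, the regret is
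$$\tilde O\big((R_0+n)(n+n^2/s)\big)+R_1T .$$
The first claim follows from Lemma 8(1).

For the second claim, take $s=1$. Lemma 8(2) gives regret $\tilde O(n^4)$. If $T\ge4\lambda^2n^2$, then Lemma 8(3) with $\eta=n/\sqrt T$ gives regret $\tilde O(n^3/\eta+\eta nT)=\tilde O(n^2\sqrt T)$. For smaller $T$, uniform prediction meets that bound. Since $T$ is known, we can choose the best of these options in advance. □

**Corollary 1.** Let $n\ge24$, $T\ge n^4$ and $2Cn\ln^8nT\le S\le n^2$. Consider estimators that read $T$ independent samples of an arbitrary distribution $\mathbb P$ in one pass with $S$ bits, and output a distribution $Q$. The minimax value of
$$\mathbb E\,\mathrm{KL}(\mathbb P\|Q)-\min_{B,\theta}\mathrm{KL}(\mathbb P\|\mathbb P_{B,\theta})$$
is $\tilde\Theta\big(n^3/(ST)\big)$.

*Proof.* Stop the learner of Theorem 2 at a uniformly random round, and output its prediction. The expected excess divergence is at most the regret divided by $T$. For the lower bound, apply Lemma 9 with horizon $T+1$ to the last round. □

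## 6 DISCUSSION

Without a memory limit, logarithmic regret follows from the tractable Bayesian mixture of Meila and Jaakkola (2006). Lemma 8(1) is this mixture restricted to a pool, and the consistent pseudo-counts in (2) come from the hyper-Dirichlet priors of Dawid and Lauritzen (1993). Bhattacharyya et al. (2021, 2024) give near-optimal sample bounds for learning trees, the latter through online learning and the matrix-tree theorem. All of these methods work with every pair of variables.

Memory bounds for prediction with $N$ experts were initiated by Srinivas et al. (2022). Peng and Zhang (2023) gave the first sublinear-memory algorithm for arbitrary sequences. Peng and Rubinstein (2023) obtained the optimal regret $\tilde O(\sqrt{NT/S})$ for bounded losses, and asked about classes of experts with additional structure. Braverman et al. (2026) treat sliding windows and limited feedback. Treating each tree as an expert makes the bound of Peng and Rubinstein exponential in $n$.

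We take from this line of work the ideas of sampling into a small pool and of merging candidates on a dyadic schedule. Running several learners in sequence on marginal gains, as in Line 5, follows Streeter and Golovin (2008). Dyadic restarts are a standard device (see György et al., 2012). Averaging two sampled experts to exploit the curvature of the loss appears in Saad and Blanchard (2023). The main additions here are the price recursion (5), the exchange inequality (6), and the forecaster of Lemma 6, which pays only a logarithmic cost for each change of edge.

The closest lower bound is that of Dagan and Shamir (2018). They show that finding one pair with a sufficiently small correlation $\varepsilon$ requires $ST=\tilde\Omega(n^2/\varepsilon^2)$. Missing that pair costs about $\varepsilon^2$ per round, which corresponds to a regret of order $n^2/S$. Lemma 9 uses their device of passing the state between batches. It gains a factor of $n$ by hiding linearly many edges at once.

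Several questions remain open. The main one is whether the regret $\tilde O(n^3/S)$ can be attained in polynomial time, since Theorem 3 misses it by a factor of $n$. The logarithmic factors in Algorithm 1 are large, and we have not evaluated it experimentally. Finally, Lemma 3 requires a sequence that is fixed in advance. For unstructured experts, an adversary that reacts to the learner increases the memory required (Peng and Rubinstein, 2023), and the corresponding tradeoff for Markov forests is not settled here.
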